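# Shattering at the Critical Rate: Convex Sets in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $r_n^n$ be the probability that a class of sets shatters $n$ independent points, and let $D_n$ be the uniform error of the empirical measure on the class. We ask whether $r_n$ determines the order of $D_n$ in the borderline case $r_n\asymp 1/n$, which Talagrand's theorem on rates leaves out. In general it does not, even when the shattered sets themselves are given. For the convex subsets of $\mathbb R^3$ it does: for every continuous density satisfying a tail condition, and all large $n$, $\mathbb E D_n$ is within an absolute factor of $r_n^{1/2}(\ln n)^{3/4}$. For log-concave densities, including the uniform density on a cube, we obtain $\mathbb E D_n\asymp n^{-1/2}(\ln n)^{3/4}$. This closes the gap between Dudley's lower bound and the entropy bound.

## 1. Introduction

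Let $X_1,X_2,\dots$ be independent points of law $P$, and let $Q_n$ be the empirical measure of the first $n$ of them. For a class of sets $\mathscr C$, put
$$D_n=\sup_{C\in\mathscr C}|Q_n(C)-P(C)|.$$
Let $V_n$ be the set of $n$-tuples of distinct points that $\mathscr C$ shatters, and let $r_n=P^n(V_n)^{1/n}$. Talagrand [19] showed that this sequence carries most of the information about $D_n$. A countable pregaussian class is Donsker exactly when $nr_n\to0$. For $0<s<1$, and under a measurability condition, $r_n=o(n^{-s})$ is equivalent to $D_n=o_P(n^{-s/(1+s)})$.

Between these two statements lies the case $r_n\asymp1/n$. The first only says that the class is not Donsker, and the second does not apply. Does the shattering probability still measure $D_n$ there?

The classical test case is the class of convex subsets of $\mathbb R^d$. Its shattered tuples are those in convex position, so $P^n(V_n)$ is the probability studied in Sylvester's problem. For the uniform law on a convex body, Bárány [3] proved that $r_n\asymp n^{-2/(d-1)}$. Dimension three is therefore critical.

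In that dimension even the order of $D_n$ for the uniform law on a cube appears to be unknown. Stute [18] gave the upper bound $n^{-1/2}(\ln n)^{3/2}$. Bronshtein's entropy estimate [4] and the bracketing integral give $n^{-1/2}\ln n$; see [7, 9]. Dudley [6] proved the lower bound $n^{-1/2}(\ln n)^{1/2}$, up to a power of $\ln\ln n$. For the other classical borderline class, the lower layers of the square, the exponent of the logarithm is known to be $3/4$, by work of Shor [17], Leighton and Shor [12], and Rhee and Talagrand [15].

We show that the exponent is also $3/4$ for convex sets in $\mathbb R^3$, and that the dependence on a continuous density is given, up to absolute constants, by $r_n$. An example shows that no such formula can hold for general classes.

The upper bound rests on one observation. The Moreau envelope maps Lipschitz convex functions into an ellipsoid, and it does not decrease $L^1$ distances. This makes available the ellipsoid method that Talagrand [20] developed for matching problems. The envelope is the functional form of the outer parallel body, which was used for entropy estimates in [4, 5]. The lower bound is a construction on many scales, in the tradition of [1, 6, 17].

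The link with $r_n$ is that both $(nr_n)^{1/2}$ and the normalised error add up over small pieces of a convex surface. Both are then comparable to a weighted affine surface area. In the plane, the role of affine length in Sylvester's problem was found by Bárány [2]. Coverings like those of Sect. 5 occur in Oberlin's affine Hausdorff measure [14].

## 2. Notations and Results

We write $K$ for a positive absolute constant whose value may change, and $|A|$ for Lebesgue measure. A *box* is a non-degenerate parallelepiped. Points of $\mathbb R^3$ are written $(y,z)$, with $y\in\mathbb R^2$, and $\operatorname{epi}f=\{z\ge f(y)\}$. Matrices carry the Hilbert–Schmidt norm. All suprema that occur are universally measurable.

Until Sect. 7, $D_n$, $V_n$ and $r_n$ refer to the class $\mathscr K$ of compact convex subsets of $\mathbb R^3$, and $P$ has a density $p$. Our tail condition is
$$\sum_L\ \sup_L p^{1/2}<\infty, \tag{T}$$
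where $L$ runs over the unit cubes of the integer lattice. It holds for bounded densities with bounded support, and for Gaussian densities.

**Definition 1.** For a continuous density $p$, let
$$\alpha(p)=\sup\int_{\mathbb R^2}\big(\det D^2f(y)\big)^{1/4}\,p(y,f(y))^{1/2}\,dy .$$
The supremum is over all orthonormal coordinate systems and all smooth functions $f$ with positive definite Hessian.

The main result is as follows.

**Theorem 2.** *Let $p$ be a continuous density on $\mathbb R^3$ that satisfies* (T), *and let $\alpha=\alpha(p)$. Then $0<\alpha<\infty$, and for all $n\ge n_0(p)$,*
$$\frac{\alpha^2}{K}\le nr_n\le K\alpha^2,\qquad \frac{\alpha}{K}\le\frac{n^{1/2}\,\mathbb E D_n}{(\ln n)^{3/4}}\le K\alpha .$$
*In particular, for these $n$,*
$$K^{-1}r_n^{1/2}(\ln n)^{3/4}\le \mathbb E D_n\le K\,r_n^{1/2}(\ln n)^{3/4}.$$

The constant $K$ does not depend on $p$, whereas $\alpha(p)$ can be arbitrarily large. For example, a density of order $1/h$ on a layer of thickness $h$ around a fixed piece of paraboloid has $\alpha(p)$ at least of order $h^{-1/2}$.

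For log-concave laws the estimate of $D_n$ is uniform in $n$ as well.

**Theorem 3.** *For every log-concave density on $\mathbb R^3$, in particular the uniform density on any convex body, and every $n\ge2$,*
$$K^{-1}n^{-1/2}(\ln n)^{3/4}\le\mathbb E D_n\le Kn^{-1/2}(\ln n)^{3/4}.$$

The bounded differences inequality gives $\Pr(|D_n-\mathbb E D_n|>(n^{-1}\ln n)^{1/2})\le2n^{-2}$. In both theorems, therefore, $D_n/\mathbb E D_n\to1$ almost surely.

The next statement shows that the geometry cannot be dispensed with.

**Proposition 4.** *There are a probability space and classes $\mathscr C_\gamma$ on it, $0\le\gamma\le1$, which all have the same sets $V_n$, with $r_n\asymp1/n$, and such that $\mathbb E D_n\asymp n^{-1/2}(\ln n)^\gamma$ for $\mathscr C_\gamma$.*

Sections 3 and 4 prove the basic estimates in a single box. Section 5 contains the geometry needed to combine them, and Sect. 6 proves Theorems 2 and 3. Proposition 4 is proved in Sect. 7.

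We shall work with a Poisson process of finite intensity $\mu$ whose points carry independent random signs. Let $S(A)$ be the sum of the signs of the points in $A$, and put
$$R(\mu)=\mathbb E\sup_{C\in\mathscr K}|S(C)|.$$
This quantity is invariant under invertible affine maps. Superposition and Jensen's inequality show that
$$\mu\le\sum_i\mu_i\ \Longrightarrow\ R(\mu)\le\sum_iR(\mu_i). \tag{1}$$
A Poisson variable of mean $n$ differs from $n$ by at most $n^{1/2}$ on average. Hence the usual symmetrisation inequalities give
$$n\,\mathbb E D_n\le2R(nP)+2n^{1/2},\qquad R(nP)\le2n\,\mathbb E D_n+2n^{1/2}. \tag{2}$$
Finally, Chernoff's bound gives, for $u>0$,
$$\Pr\big(|S(A)-S(B)|\ge2(u\,\mu(A\triangle B))^{1/2}+2u\big)\le2e^{-u}, \tag{3}$$
$$\Pr\big(A\text{ contains at least }2\mu(A)+u\text{ points}\big)\le e^{-u}. \tag{4}$$

## 3. The Upper Bound in a Box

**Proposition 5.** *If $\mu$ is uniform on a box and has total mass $N$, then*
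$$R(\mu)\le KN^{1/2}(\ln(e+N))^{3/4}.$$

We first pass from sets to functions. Let $C\in\mathscr K$ be non-empty, with support function $h_C$. Then $C$ is the intersection of the half-spaces $\{\langle v,\cdot\rangle\le h_C(v)\}$ with $\|v\|_\infty=1$. Those with $v=(\xi,-1)$ intersect in the epigraph of
$$f(y)=\max_{\xi\in[-1,1]^2}\big(\langle\xi,y\rangle-h_C(\xi,-1)\big).$$
Thus $C$ is the intersection of six epigraphs, one for each signed coordinate direction, and $\partial C$ lies in the union of the six graphs. If $C\subset[-1,1]^3$, the six functions belong to the class $\mathscr F$ of convex functions on $\mathbb R^2$ with $|f(0)|\le3$ and with all subgradients in $[-1,1]^2$. On $\mathscr F$ we use the distance
$$d(f,g)=\int_{[-1,1]^2}|f-g|.$$

The Moreau envelope of a finite convex function $f$ is
$$\tilde f(x)=\min_y\big(f(y)+\tfrac12|x-y|^2\big).$$
Let $\pi_f(x)$ be the minimiser. We use the following facts from [13].

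* $\pi_f(x)=y$ if and only if $x-y\in\partial f(y)$.
* $\tilde f$ is convex and differentiable, with $\nabla\tilde f(x)=x-\pi_f(x)$.
* Both $\pi_f$ and $\nabla\tilde f$ are 1-Lipschitz.

In particular $0\le D^2\tilde f\le\mathrm{Id}$ almost everywhere.

**Lemma 6.** *For $f,g\in\mathscr F$, we have $d(f,g)\le\int_{[-2,2]^2}|\tilde f-\tilde g|$.*

*Proof.* Let $y\in[-1,1]^2$, $\xi\in\partial f(y)$ and $x=y+\xi$. Then $x\in[-2,2]^2$ and $\pi_f(x)=y$. Moreover
$$\tilde f(x)=f(y)+\tfrac12|\xi|^2,\qquad \tilde g(x)\le g(y)+\tfrac12|\xi|^2 .$$
Consequently, for every $s>0$,
$$\{y\in[-1,1]^2: f-g>s\}\subset\pi_f\big(\{x\in[-2,2]^2:\tilde f-\tilde g>s\}\big).$$
A 1-Lipschitz map does not increase area. Integrating in $s$ bounds $\int(f-g)^+$ by $\int(\tilde f-\tilde g)^+$. Exchange $f$ and $g$, and add. ∎

The next lemma combines Lemma 6 with a special case of the ellipsoid theorem of [20], whose short proof we include.

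**Lemma 7.** *There are subsets $\mathscr F_j\subset\mathscr F$, $j\ge0$, of cardinality at most $\exp(K2^j)$, such that every $f\in\mathscr F$ has the following two properties.*

(i) $\sum_j\big(2^jd(f,\mathscr F_j)\big)^2\le K$.

(ii) *For every $j$, some $g\in\mathscr F_j$ satisfies $|f-g|\le K2^{-j}$ on $[-1,1]^2$.*

*Proof.* Bronshtein's theorem [4] states that a uniformly bounded, uniformly Lipschitz family of convex functions on a square has $\varepsilon$-entropy $O(1/\varepsilon)$ in the uniform norm. It provides sets satisfying (ii). We construct sets satisfying (i), and take unions.

Fix a smooth function $\chi$, supported in $(-3,3)^2$ and equal to 1 on $[-2,2]^2$. Regard $t_f=c\chi\tilde f$ as a function on the torus $(\mathbb R/6\mathbb Z)^2$, where $c>0$ is a small absolute constant. Let $t_f^{k}$ be the part of its Fourier series with frequencies $m\in\mathbb Z^2$ such that $2^k\le1+|m|^2<2^{k+1}$. It lies in a space of dimension at most $K2^k$. The derivatives of $\chi\tilde f$ of order at most two are uniformly bounded. We can therefore choose $c$ so that the numbers $\theta_k=2^k\|t_f^k\|_2$ satisfy $\sum_k\theta_k^2\le1$.

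Fix $j$. For $k\le j$, let $\theta_k'$ be the smallest of the numbers $1,\frac12,\dots,2^{-j}$ that is at least $\theta_k$. Approximate $t_f^k$ within $4^{k-j}2^{-k}\theta'_k$, using a fixed net of the ball of radius $2^{-k}\theta_k'$. Such a net needs at most $(3\cdot4^{j-k})^{K2^k}$ points. Let $t'$ be the sum of these approximations over $k\le j$. As $f$ varies, the number of possible $t'$ is at most
$$(j+1)^{j+1}\exp\Big(K\sum_{k\le j}2^k(1+j-k)\Big)\le\exp(K2^j).$$
Since $\theta_k'\le2\theta_k+2^{-j}$, we have
$$2^j\|t_f-t'\|_2\le2\sum_{k\ge0}2^{-|k-j|}\theta_k+2^{1-j}.$$
By Young's inequality, the right-hand side is bounded in $\ell^2$ as a sequence in $j$.

For each $t'$, put in $\mathscr F_j$ a function $g\in\mathscr F$ that minimises $\|t_g-t'\|_2$ up to $4^{-j}$. Then $\|t_f-t_g\|_2\le2\|t_f-t'\|_2+4^{-j}$. Lemma 6 gives $d(f,g)\le K\|t_f-t_g\|_2$, and (i) follows. ∎

*Proof of Proposition 5.* We may take the box to be $[-1,1]^3$. Since $R(\mu)\le N$, we may assume $N\ge16$.

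The indicator of an intersection of six sets is $(t-5)^+$, where $t$ is the sum of their indicators. The contraction principle [11, Theorem 4.12], applied conditionally on the points, gives
$$R(\mu)\le12\,\mathbb E\sup_{f\in\mathscr F}|S(\operatorname{epi}f)|.$$

Let $2^J\le N^{1/2}<2^{J+1}$ and $v\ge1$. Apply (3) and (4) with $u=Kv2^j$, and take a union bound. Outside an event of probability $Ke^{-v}$, the following statements all hold.

* For $g\in\mathscr F_0$, we have $|S(\operatorname{epi}g)|\le KvN^{1/2}$.
* For $1\le j\le J$, $g\in\mathscr F_j$ and $h\in\mathscr F_{j-1}$,
$$|S(\operatorname{epi}g)-S(\operatorname{epi}h)|\le Kv\big((N2^jd(g,h))^{1/2}+2^j\big).$$
* For $g\in\mathscr F_J$, the band $\{|z-g(y)|\le K2^{-J}\}$ given by Lemma 7(ii) contains at most $KvN^{1/2}$ points.

Given $f$, let $f_j$ be a nearest point of $\mathscr F_j$ for $j<J$, and let $f_J$ be given by Lemma 7(ii). Put $e_j=2^jd(f,f_j)$, so that $\sum_{j\le J}e_j^2\le K$. Chaining along $f_0,\dots,f_J,f$ and using Hölder's inequality, we obtain
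$$|S(\operatorname{epi}f)|\le KvN^{1/2}\Big(1+\sum_{j\le J}e_j^{1/2}\Big)\le KvN^{1/2}(J+1)^{3/4}.$$
Integration in $v$ finishes the proof. ∎

The same nets recover the upper bound of Bárány [3], in the form that we need.

**Lemma 8.** *The probability that $k$ independent uniform points of a box are in convex position is at most $K^k/k!$.*

*Proof.* Take the box $[-1,1]^3$, and let $k\le2^j<2k$. Points in convex position lie on the boundary of their convex hull. They therefore lie in six bands of width $K2^{-j}$ around graphs of members of $\mathscr F_j$. There are at most $\exp(Kk)$ choices for the bands, and for each choice the union has volume at most $K/k$. The probability is thus at most $(K/k)^k$. ∎

## 4. The Lower Bound in a Box

Let $B_0=[0,1]^2\times[-1,1]$. Let $\mathscr U$ be the class of smooth functions $u$, compactly supported in $(0,1)^2$, with $|u|\le1$ and $\|D^2u\|\le1$.

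Fix a smooth function $0\le b\le1$, compactly supported in $(0,1)^2$ and equal to 1 on $[\frac14,\frac34]^2$. Let $\beta\ge1$ bound both $\|D^2b\|$ and the Lipschitz constant of $D^2b$. For a square $I=a+[0,\rho]^2$, put
$$b_I(y)=\rho^2b((y-a)/\rho),\qquad I^*=a+[\rho/4,3\rho/4]^2 .$$
Then $b_I=\rho^2$ on $I^*$. Also $D^2b_I$ is bounded by $\beta$ and has Lipschitz constant at most $\beta/\rho$.

**Proposition 9.** *If $\mu$ is $N$ times Lebesgue measure on $B_0$, and $N\ge K$, then*
$$\mathbb E\sup_{u\in\mathscr U}S(\operatorname{epi}u)\ge K^{-1}N^{1/2}(\ln N)^{3/4}.$$

*Proof. Step 1: the construction.* Let $J=\lfloor\frac18\log_2N\rfloor$ and $\delta=1/(4\beta J^{1/2})$. Start with $u_0=0$. Suppose $u_{j-1}$ is defined, where $1\le j\le J$. Call a dyadic square $I\subset[0,1]^2$ of side $2^{-j}$ *active* if $\|D^2u_{j-1}\|\le\frac12$ at its centre. The *core* of an active square is
$$W_I=\{(y,z):y\in I^*,\ |z-u_{j-1}(y)|<\tfrac12\delta4^{-j}\}.$$
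Let $\sigma_I$ be the sign of $-S(W_I)$, decided by an independent fair coin if $S(W_I)=0$. Put
$$u_j=u_{j-1}+\delta\sum_{I\text{ active of side }2^{-j}}\sigma_Ib_I .$$
We have $|u_j|\le\delta/3$, so all cores lie in $B_0$.

*Step 2: the cores are disjoint.* Let $I$ be active at level $j$. For $y\in I^*$ and $k\ge j$,
$$|u_k(y)-u_{j-1}(y)-\delta\sigma_I4^{-j}|\le\tfrac13\delta4^{-j}. \tag{5}$$
A core of level $k+1$ lies within vertical distance $\frac18\delta4^{-j}$ of the graph of $u_k$. Since $\frac23-\frac18>\frac12$, it misses $W_I$. Cores of the same level are clearly disjoint. It also follows from (5) that $\operatorname{epi}u_J$ contains $W_I$ when $\sigma_I=-1$, and misses it when $\sigma_I=1$.

At each level there are finitely many possible histories. Each is determined by the coins and by the process in the cores belonging to that history. Given the history, the process outside these cores is therefore still a signed Poisson process. In particular, each $\sigma_I$ is symmetric given the earlier levels. Moreover, the points outside all the cores contribute zero to the expectation of $S(\operatorname{epi}u_J)$. Hence
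$$\mathbb E\,S(\operatorname{epi}u_J)=\mathbb E\sum_{I\text{ active}}S(W_I)^+ . \tag{6}$$

*Step 3: the Hessian.* On a square of level $j$, the matrix $D^2u_{j-1}$ differs from its value at the centre by at most $\delta\beta\sum_{i<j}2^{i-j}\le\delta\beta$. Given $y$, consider the last level at which $y$ lies in an active square. This shows that
$$\|D^2u_J(y)\|\le\tfrac12+2\delta\beta\le1 .$$
Thus $u_J\in\mathscr U$.

For fixed $y$, the sequence $D^2u_j(y)$ is a martingale whose increments have norm at most $\delta\beta$. By Chebyshev's inequality, any given square is inactive with probability at most $4J\delta^2\beta^2=\frac14$.

*Step 4: the gain.* A core of level $j$ has mass $m_j=N\delta16^{-j}/4$. This is at least 1 when $N\ge K$. Given the earlier levels, $S(W_I)$ is symmetric, with second moment $m_j$ and fourth moment $3m_j^2+m_j\le4m_j^2$. Hölder's inequality shows that the conditional mean of $S(W_I)^+$ is at least $m_j^{1/2}/4$.

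There are $4^j$ squares of level $j$, so each level contributes at least $(N\delta)^{1/2}/K$ to (6). The total is at least $J(N\delta)^{1/2}/K\ge N^{1/2}J^{3/4}/K$. ∎

## 5. Packing and Covering

The two lemmas of this section compare $\alpha(p)$ with sums of square roots of masses.

**Lemma 10.** *Let $p$ be continuous, and let $0<a<\alpha(p)$. In suitable coordinates there are a smooth function $f$ with positive definite Hessian, finitely many affine maps $T_i$ of $[0,1]^2$ onto parallelograms $\Pi_i$ with disjoint interiors, and numbers $h_i,m_i>0$, with the following properties.*

(i) $D^2(f\circ T_i)\ge h_i\,\mathrm{Id}$ *on* $[0,1]^2$.

(ii) $p\ge m_i$ *on* $G_i=\{(y,f(y)+s):y\in\Pi_i,\ |s|\le h_i\}$.

(iii) *The numbers $w_i=m_ih_i|\Pi_i|$ satisfy $\sum_iw_i^{1/2}\ge a/4$.*

*Proof.* Choose $f$ for which the integral of Definition 1 exceeds $a$. For a square $I$, let $H_I$ and $p_I$ be the values of $D^2f(y)$ and $p(y,f(y))$ at its centre. By continuity, there are finitely many disjoint squares $I$ with $p_I>0$ and
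$$\sum_I(\det H_I)^{1/4}p_I^{1/2}|I|>a,$$
such that $D^2f\ge H_I/2$ on $I$ and $p\ge p_I/2$ near the graph over $I$.

For small $\rho$, we can fill at least half of $I$ with non-overlapping translates $\Pi_i$ of $\rho H_I^{-1/2}[0,1]^2$. Take for $T_i$ the corresponding affine maps, and put $h_i=\rho^2/2$ and $m_i=p_I/2$. Then (i) and (ii) hold. Since $\rho^2=(\det H_I)^{1/2}|\Pi_i|$, we have
$$w_i^{1/2}=\tfrac12(\det H_I)^{1/4}p_I^{1/2}|\Pi_i|.$$
Summation gives (iii). ∎

For a box $B$, write $v(B)=|B|\sup_Bp$. The covering lemma has to hold for all convex sets, without any smoothness.

**Lemma 11.** *Let $p$ be a bounded continuous density. The boundary of every non-empty $C\in\mathscr K$ can be covered by finitely many open boxes $B_i$ with $\sum_iv(B_i)^{1/2}\le K\alpha(p)$.*

*Proof.* Note that $\alpha(p)>0$, since a graph can be made to pass through a point where $p>0$. By the decomposition of Sect. 3, it suffices to cover a compact part of the graph of a Lipschitz convex function $f$. Write
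$$\pi=\pi_f,\qquad \xi=\nabla\tilde f,\qquad \Phi(x)=(\pi(x),f(\pi(x))).$$
The part to be covered is contained in $\Phi(\Gamma)$ for some closed square $\Gamma$. Let $H=D^2\tilde f$, which exists almost everywhere, and put
$$\omega=(\det H)^{1/4}\,(\det(\mathrm{Id}-H))^{3/4}\,(p\circ\Phi)^{1/2}.$$

*Step 1.* We show that $\int\omega\le\alpha(p)$. Let $\varrho_k$ be a standard sequence of mollifiers. For $k\ge3$, put
$$\varphi_k=(1-2/k)\,\tilde f*\varrho_k+|x|^2/(2k).$$
The Hessian $H_k$ of $\varphi_k$ lies between $\mathrm{Id}/k$ and $(1-1/k)\mathrm{Id}$, and $H_k\to H$ almost everywhere.

Let $f_k(y)+\frac12|y|^2$ be the Legendre transform of $\frac12|x|^2-\varphi_k(x)$. The map $x\mapsto y=x-\nabla\varphi_k(x)$ is a diffeomorphism of the plane, with Jacobian $\det(\mathrm{Id}-H_k)$. At corresponding points,
$$f_k(y)=\varphi_k(x)-\tfrac12|\nabla\varphi_k(x)|^2,\qquad D^2f_k(y)=H_k(\mathrm{Id}-H_k)^{-1}.$$
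Thus $f_k$ is admissible in Definition 1. For fixed $x$, the point $(y,f_k(y))$ tends to $\Phi(x)$. Changing variables in Definition 1 and applying Fatou's lemma proves the claim.

*Step 2.* Since $\xi(x)\in\partial f(\pi(x))$, we have for all $x_0,x$
$$0\le f(\pi(x))-f(\pi(x_0))-\langle\xi(x_0),\pi(x)-\pi(x_0)\rangle\le\langle\xi(x)-\xi(x_0),\pi(x)-\pi(x_0)\rangle . \tag{7}$$
The maps $\pi$ and $\xi$ are 1-Lipschitz. Therefore the image under $\Phi$ of any square $F$ lies in an open box $B_F$ of volume at most $K|F|^2$, and
$$v(B_F)^{1/2}\le K\|p\|_\infty^{1/2}|F|. \tag{8}$$

*Step 3.* Fix $\eta>0$. Let $x_0$ be a Lebesgue point of $\omega$ at which $\xi$ is differentiable, with symmetric derivative $H$. Use coordinates along the eigenvectors of $H$, and let $\lambda_1,\lambda_2\in[0,1]$ be its eigenvalues. For $\tau>0$, put
$$a_i=\lambda_i+\tau,\qquad b_i=1-\lambda_i+\tau .$$
Let $F$ be the closed rectangle centred at $x_0$ with half-sides $\rho(a_ib_i)^{-1/2}$. If $\rho$ is small, then for $x\in F$ and $i=1,2$,
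$$|\xi_i(x)-\xi_i(x_0)|\le\rho(a_i/b_i)^{1/2},\qquad|\pi_i(x)-\pi_i(x_0)|\le\rho(b_i/a_i)^{1/2}.$$
The right-hand side of (7) is then at most $2\rho^2$. So $\Phi(F)$ lies in an open box $B_F$, which shrinks to $\Phi(x_0)$ as $\rho\to0$, and
$$|B_F|^{1/2}\le K\rho^2\Big(\frac{b_1b_2}{a_1a_2}\Big)^{1/4}\le K(a_1a_2)^{1/4}(b_1b_2)^{3/4}|F|.$$
Fix $\tau$ small enough, depending on $x_0$ and $\eta$. For all small $\rho$ we obtain
$$v(B_F)^{1/2}\le K\int_F(\omega+\eta). \tag{9}$$

*Step 4.* The rectangles of Step 3 cover almost all of $\Gamma$ in the sense of Vitali, and their shape is fixed at each point. Vitali's theorem for regular families [16, Chap. IV] gives finitely many disjoint ones, inside $\Gamma$, that leave an area less than $\eta$ uncovered. Cover the remainder by countably many squares of total area less than $2\eta$. By (8), (9) and Step 1, the associated boxes satisfy
$$\sum v(B_F)^{1/2}\le K\big(\alpha(p)+\eta|\Gamma|+\eta\|p\|_\infty^{1/2}\big).$$
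Take $\eta$ small, and extract a finite subcover of the compact set $\Phi(\Gamma)$. ∎

## 6. Proofs of the Theorems

*Proof of Theorem 2. Step 1: the lower bound for $D_n$.* Let $0<a<\alpha$, and apply Lemma 10. The map
$$\Psi_i(y,s)=\big(T_iy,\ f(T_iy)+h_is\big)$$
sends $B_0$ onto $G_i$, with constant Jacobian $h_i|\Pi_i|$. For any choice of functions $u_i\in\mathscr U$, the function
$$g=f+\sum_ih_i\,u_i\circ T_i^{-1} \tag{10}$$
is convex, by Lemma 10(i). Moreover, $\Psi_i$ maps $B_0\cap\operatorname{epi}u_i$ onto $G_i\cap\operatorname{epi}g$.

Let $\mu\le nP$ be the measure with density $nm_i$ on $G_i$ and zero elsewhere. Its pull-back by $\Psi_i$ is $nw_i$ times Lebesgue measure on $B_0$. The functions $u_i$ can be chosen separately. So (1) and Proposition 9 give, for large $n$,
$$R(nP)\ge R(\mu)\ge K^{-1}\sum_i(nw_i)^{1/2}(\ln(nw_i))^{3/4}\ge K^{-1}a\,n^{1/2}(\ln n)^{3/4}. \tag{11}$$

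On the other hand, (1) and Proposition 5 give
$$R(nP)\le Kn^{1/2}\big(\ln(e+n\|p\|_\infty)\big)^{3/4}\sum_L\sup_Lp^{1/2}. \tag{12}$$
Comparing the two estimates shows that $\alpha<\infty$. From now on take $a=\alpha/2$. Then (11) and (2) give the lower bound for $\mathbb E D_n$.

*Step 2: the lower bound for $r_n$.* Put
$$w=\sum_iw_i^{1/2}\ge\alpha/8,\qquad k_i=\big\lceil(nw_i^{1/2}/w)^{1/2}\big\rceil .$$
For each $i$, divide $[0,1]^2$ into $k_i^2$ equal squares $I$, and consider the cells
$$\Psi_i\big(\{(y,s):y\in I^*,\ |s|<(\beta k_i^2)^{-1}\}\big).$$
These cells are disjoint, and there are $\sum_ik_i^2\ge n$ of them. For large $n$, each has probability at least
$$\frac{w_i}{2\beta k_i^4}\ge\frac{w^2}{4\beta n^2}.$$

Choose one point in each cell. There are numbers $s_I\in(-1,1)$ such that, with $u_i=\beta^{-1}\sum_Is_Ib_I$, the graph of the function (10) passes through all the chosen points. Since $\|D^2u_i\|<1$, this function is strictly convex. The points are therefore in convex position. Using any $n$ of the cells, we obtain
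$$P^n(V_n)\ge n!\,\big(w^2/(4\beta n^2)\big)^n .$$
Hence $nr_n\ge\alpha^2/K$.

*Step 3: a finite family of coverings.* By (T), there is a closed cube $\Lambda$, which is a union of lattice cubes, such that $\sum_{L\not\subset\Lambda}v(L)^{1/2}\le\alpha$. Let $C\subset\Lambda$ be non-empty, compact and convex. Let $U_C$ be the union of the boxes that Lemma 11 provides for $C$ and of the lattice cubes $L\not\subset\Lambda$. Thus $U_C$ contains the complement of $\Lambda$, and it is a countable union of boxes $B_i$ with
$$\sum_iv(B_i)^{1/2}\le K\alpha. \tag{13}$$

Choose $\varepsilon>0$ so that $U_C$ contains the closed $2\varepsilon$-neighbourhood of $\partial C$. If $C'\in\mathscr K$ is within Hausdorff distance $\varepsilon$ of $C$, then
$$\partial C'\subset U_C,\qquad C'\triangle C\subset U_C. \tag{14}$$
Indeed, let $x\notin U_C$. Either $x$ is at distance more than $2\varepsilon$ from $C$, and then $x\notin C'$. Or the ball of radius $2\varepsilon$ about $x$ lies in $C$, and comparison of support functions shows that $x$ is interior to $C'$.

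By Blaschke's compactness theorem, there are $C_1,\dots,C_M$ such that every non-empty compact convex $C'\subset\Lambda$ satisfies (14) for one of them. Write $U_k=U_{C_k}$. The number $M$ depends on $p$, but not on $n$.

*Step 4: the upper bound for $D_n$.* Take the intensity $nP$, and put $Y_k=\sup_{C\in\mathscr K}|S(C\cap U_k)|$. Applying (14) to $C\cap\Lambda$, when this set is non-empty, we get
$$\sup_{C\in\mathscr K}|S(C)|\le\max_k|S(C_k\setminus U_k)|+\max_kY_k .$$
The first maximum has mean at most $(Mn)^{1/2}$. By (1), Proposition 5 and (13),
$$\mathbb E Y_k\le K\alpha\,n^{1/2}\big(\ln(e+Kn\alpha^2)\big)^{3/4}.$$
Adding a point changes $Y_k$ by at most 1. The Poincaré inequality for Poisson processes [10, Chap. 18] therefore gives $\operatorname{Var}Y_k\le n$, and so
$$\mathbb E\max_kY_k\le\max_k\mathbb E Y_k+(Mn)^{1/2}.$$
For large $n$ we conclude that $R(nP)\le K\alpha n^{1/2}(\ln n)^{3/4}$, and we apply (2).

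*Step 5: the upper bound for $r_n$.* Consider $n$ points in convex position. Those in $\Lambda$ lie on the boundary of their own convex hull. By (14), all $n$ points lie in a single set $U_k$. Assign each point to a box $B_i$ of this set that contains it. The $n_i$ points assigned to $B_i$ are again in convex position. Write $v_i=v(B_i)$, and sum over all sequences $(n_i)$ with total $n$. Lemma 8 gives
$$P^n(V_n\cap U_k^n)\le n!\sum_{(n_i)}\prod_i\frac{(Kv_i)^{n_i}}{(n_i!)^2}\le K^nn!\Big(\sum_{(n_i)}\prod_i\frac{v_i^{n_i/2}}{n_i!}\Big)^2=\frac{K^n}{n!}\Big(\sum_iv_i^{1/2}\Big)^{2n}.$$
By (13), $nr_n\le KM^{1/n}\alpha^2$. Since $M^{1/n}\to1$, the proof is complete. ∎

*Proof of Theorem 3.* By affine invariance, we may assume that $P$ has mean zero and identity covariance. A log-concave density on $\mathbb R^3$ with this normalisation satisfies $p(x)\le Ke^{-|x|/K}$ everywhere, and $p\ge1/K$ on the ball of radius $1/K$ about the origin; see [8].

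The upper bound follows from (12), which does not use continuity, and from (2).

For the lower bound, repeat the proof of (11) with a single parallelogram. Take $f(y)=|y|^2/2$, $T_1y=\rho y$ and $h_1=\rho^2$, where $\rho$ is a small absolute constant. Then $m_1$ and $w_1$ can be taken to be absolute constants, and the result follows for $n\ge K$. For smaller $n$, singletons show that $D_n\ge1/n$. ∎

## 7. An Example

We prove Proposition 4. Let $\Omega=\{1,2,\dots\}\times[0,1]$. Let $P$ spread the mass $p_k=6/(\pi^2k^2)$ uniformly over the fibre $\{k\}\times[0,1]$. Put $\theta_k=(\ln(ek))^{\gamma-1}$ if $0<\gamma\le1$, and $\theta_k=0$ if $\gamma=0$. Let $A_k=\{k\}\times[0,\theta_k^2)$.

A member of $\mathscr C_\gamma$ is a finite union of pieces taken from different fibres. A piece in the $k$-th fibre is either $A_k$ or a single point outside $A_k$.

Points in different fibres are shattered. Two points in the same fibre are not: if both lie in $A_k$, no member separates them, and otherwise no member contains both. So $V_n$ does not depend on $\gamma$, and
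$$P^n(V_n)=n!\sum_{k_1<\dots<k_n}p_{k_1}\cdots p_{k_n}.$$
The term $p_1\cdots p_n$ gives $r_n\ge1/(Kn)$. The sum is at most
$$n^{-2n}\prod_k(1+n^2p_k)\le n^{-2n}e^{Kn},$$
which gives $r_n\le K/n$.

Let $O_n$ be the number of fibres met by the sample. Then $\mathbb E O_n\asymp\sum_k\min(1,np_k)\asymp n^{1/2}$. For $\gamma=0$ we have $nD_n=O_n$ almost surely, and the result follows.

For $\gamma>0$, put $Z_k=n(Q_n-P)(A_k)$. Almost surely,
$$\tfrac12\sum_k|Z_k|\le nD_n\le\sum_k|Z_k|+O_n .$$
With $m_k=np_k\theta_k^2$, the mean absolute deviation of a binomial variable satisfies $\mathbb E|Z_k|\asymp\min(m_k,m_k^{1/2})$. For large $n$, we have $m_k\ge1$ whenever $k\le n^{1/4}$. Hence
$$K^{-1}n^{1/2}\sum_{k\le n^{1/4}}\frac{\theta_k}{k}\le n\,\mathbb E D_n\le Kn^{1/2}\Big(1+\sum_{k\le n^{1/2}}\frac{\theta_k}{k}\Big).$$
Both sums are of order $(\ln n)^\gamma$. This proves Proposition 4. ∎
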